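# The Approximation Threshold of Knapsack Problems with Multiple Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study knapsack problems with $n$ items, one weight per item, and $k$ capacity constraints on arbitrary subsets of the items. With $N=n+k$, we prove the following.

1) Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial time algorithm has ratio $\rho$ once $\omega(\rho\log n)$ constraints are allowed, for any polynomial time computable integer function $\rho=n^{o(1)}$. Nor does any have ratio $o(k/\log k)$.

2) A solution within a factor $1-\varepsilon$ of the optimum can be found in time $2^{O(k\varepsilon^{-3}\log^2(k/\varepsilon))}$ times a polynomial. Hence there is a polynomial time approximation scheme (PTAS) for $k=O(\log n/(\log\log n)^2)$.

3) For every $k$, ratio $O(1+k(\log\log N)^2/\log N)$ can be achieved in polynomial time.

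4) The 0/1 problem with unit weights has a randomized PTAS for $k=O(\log n)$. Under randomized Gap-ETH, it has no constant ratio once $\omega(\log n)$ constraints are allowed.

Thus, under Gap-ETH and for $\omega(\log n)\le k\le n^{o(1)}$, the best ratio is $k/\log n$ up to a factor $O((\log\log n)^2)$.

**Keywords** knapsack problem, approximation algorithm, PTAS, hardness of approximation

## 1 Introduction

Zhang and Zhang [1] studied knapsack problems with $k$ constraints on subsets of the items. They gave fully polynomial approximation schemes for fixed $k$. They also showed that ratio $k^{1/2-\sigma}$ is hard for every $\sigma>0$ when $k$ may be polynomial in $n$. We ask how the attainable ratio depends on the number of constraints between these two extremes.

The problems are also called column-restricted packing integer programs [2]. Algorithms for general multidimensional knapsack give ratio $O(k)$ in polynomial time [3], and a $(1-\varepsilon)$-approximation in time $n^{O(k/\varepsilon)}$ [4]. If an item may have different weights in different constraints, Gap-ETH excludes a constant ratio even in time $f(k)$ times a polynomial [5].

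When the constraints are the edges of a path and the items are subpaths, there is a scheme with time $(1/\varepsilon)^{O(k^2)}$ times a polynomial [6]. For arbitrary subsets and fixed $\varepsilon$, the item partition of [1] and the usual guessing of valuable items also give a factor $2^{O(k^2)}$. These bounds are polynomial only for $k=O(\sqrt{\log n})$. Exact set packing over a universe of logarithmic size is studied in [7].

### 1.1 The Problems

An instance $I$ of the 0/1 Multiple Constraint Knapsack Problem (0/1 MCKP) has items $j=1,\dots,n$ with positive integer values $v_j$ and weights $w_j$. It also has sets $S_i\subseteq\{1,\dots,n\}$ with positive integer capacities $b_i$. The problem is

$$
\max\sum_{j=1}^n v_jx_j\quad\text{s.t.}\quad\sum_{j\in S_i}w_jx_j\le b_i\ \ (i=1,\dots,k),\qquad x_j\in\{0,1\}.
$$

In Integer MCKP the $x_j$ are arbitrary non-negative integers. As in [1], we assume that every item lies in some $S_i$ and is feasible by itself.

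For a set $X$ of items, write

$$
v(X)=\sum_{j\in X}v_j,\qquad L_i(X)=\sum_{j\in X\cap S_i}w_j,\qquad \operatorname{size}(X)=\sum_{i=1}^k \frac{L_i(X)}{b_i}.
$$

Every feasible $X$ has $\operatorname{size}(X)\le k$. We also write $v(j)$ and $w(j)$ for $v_j$ and $w_j$, and $v_{\max}$ for the largest value.

An algorithm has *ratio* $\rho$ if it finds a feasible solution of value at least $\mathrm{OPT}/\rho$. The input length is $|I|$, and $\log$ has base 2. Throughout, $1/\varepsilon\ge2$ is an integer.

**Note.** Integer MCKP reduces to 0/1 MCKP without changing $k$. Replace item $j$ by the items $(2^hv_j,2^hw_j)$, $h\ge 0$, that are feasible by themselves, placed in the same sets $S_i$. We therefore describe algorithms only for 0/1 MCKP.

### 1.2 Main Results

The first three results hold for both 0/1 MCKP and Integer MCKP.

1) Assume Gap-ETH. For polynomial time computable integer $\rho=n^{o(1)}$, ratio $\rho$ is impossible in polynomial time with $\omega(\rho\log n)$ constraints. Ratio $o(k/\log k)$ is also impossible. Slightly weaker bounds, for a smaller range of $\rho$, follow from the ordinary Exponential Time Hypothesis (ETH). See Theorem 1.

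2) There is a deterministic $(1-\varepsilon)$-approximation with time $2^{O(k\varepsilon^{-3}\log^2(k/\varepsilon))}|I|^{O(1)}$ (Theorem 2). For fixed $\varepsilon$, the exponent is optimal under Gap-ETH up to the factor $\log^2k$.

3) For every integer $2\le z\le k$, there is a deterministic algorithm with ratio $25k/z$ and time $2^{O(z\log^2z)}|I|^{O(1)}$ (Theorem 3). In polynomial time this gives ratio $O(1+k(\log\log N)^2/\log N)$.

4) For 0/1 MCKP with unit weights and arbitrary values and capacities, there is a randomized $(1-\varepsilon)$-approximation with time $(1/\varepsilon)^{O(k)}|I|^{O(1)}$ (Theorem 4).

**Comment.** In terms of $k$ alone, results 1) and 3) show that under Gap-ETH the best polynomial time ratio is $k/\log k$, up to a factor $O((\log\log k)^2)$.

The main difficulty in 2) and 3) is that naming a single optimal item, by its weight or by the constraints containing it, can take about $k$ bits. Our algorithms guess only coarse information about the order of the weights. They then use prices on the constraints to find substitutes that are no heavier than the unknown optimal items.

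### 1.3 Outline of the Paper

Section 2 proves the lower bounds. Section 3 builds a short list of solutions that nearly dominates every solution with few items. Section 4 derives the approximation scheme from this list, and Section 5 derives the algorithm for arbitrary $k$. Section 6 treats unit weights. Section 7 states the gap that remains.

## 2 The Hardness of Approximation with Few Constraints

For a rational $\gamma\in(0,1)$, the *gap problem* is the following. Given a 3-CNF formula with $\mu$ clauses, distinguish the case that it is satisfiable from the case that every assignment falsifies at least $\gamma\mu$ clauses. We use two hypotheses.

1) Gap-ETH [8, 9] states that, for some $\gamma,\delta>0$, the gap problem cannot be solved in time $O(2^{\delta\mu})$.

2) ETH implies that 3-SAT with $\mu_0$ clauses cannot be solved in time $2^{o(\mu_0)}$ [10]. Dinur's theorem [11] reduces it in polynomial time to the gap problem with constant $\gamma$ and $\mu\le\mu_0(\log\mu_0)^{O(1)}$. So under ETH, for some constants $\gamma$ and $a$, the gap problem cannot be solved in time $2^{O(\mu/\log^a\mu)}$.

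The reduction uses partial assignments as items, as in [12], and groups the clauses in the manner of [13]. Widely separated weights are a known source of hardness in unsplittable flow [14]. Here they keep the number of constraints linear in the gap.

Let $Q\ge2$ and $R\ge1$ be integer parameters, with $Q\le\mu$. After repeating fewer than $Q$ clauses and halving $\gamma$, we may assume that $\mu=Qm$ for an integer $m$. Put $M=RQ$, and suppose that

$$
\ln M<\frac{\gamma^2m}{2Q^2}. \tag{2.1}
$$

In particular, $M\le2^m$.

**Lemma 1.** In time $2^{O(m\log Q)}$ one can construct sets $P_1,\dots,P_M$ of $m$ clauses each, such that any $J\ge2Q/\gamma$ of them together contain more than $(1-\gamma)\mu$ clauses.

*Proof.* We choose words $g_1,\dots,g_R\in\mathbb Z_Q^m$ one at a time. We require that in the difference of any two of them, each symbol occurs at most $(1+\gamma/2)m/Q$ times.

By Hoeffding's inequality [15], a random word violates this for a given earlier word and a given symbol with probability at most $\exp(-\gamma^2m/(2Q^2))$. By (2.1) a suitable next word exists, and exhaustive search finds it.

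Index the clauses by $\{1,\dots,m\}\times\mathbb Z_Q$. Take the $M$ sets

$$
\{(h,g_r(h)+x):1\le h\le m\},\qquad 1\le r\le R,\ x\in\mathbb Z_Q .
$$

Any two share at most $(1+\gamma/2)m/Q$ clauses. By the Cauchy–Schwarz inequality, the union of $J$ of them has at least

$$
\frac{(Jm)^2}{Jm+J^2(1+\gamma/2)m/Q}=\frac{\mu}{Q/J+1+\gamma/2}\ge\frac{\mu}{1+\gamma}>(1-\gamma)\mu
$$

clauses. ∎

We now build an instance. For each $p$, consider the assignments $\alpha$ to the at most $3m$ variables of $P_p$ that satisfy all clauses of $P_p$. Each gives an item $(p,\alpha)$ of value 1 and weight $2^p$. These items form *group* $p$. If a group is empty, the formula is unsatisfiable and we stop.

For each $p$ there are the following constraints, all of capacity $2^p$.

(i) One constraint contains exactly the items of group $p$.

(ii) For each variable $x$ of $P_p$ and each truth value $c$, there is one constraint. It contains the items of group $p$ that set $x=c$, and the items of groups $p'<p$ that give $x$ the opposite value.

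There are at most $M8^m\le16^m$ items and at most $7Mm=7R\mu$ constraints. By (i), a feasible solution takes at most one item from each group, even in Integer MCKP.

Suppose the formula is satisfiable, and take the restrictions of one satisfying assignment. A constraint of kind (ii) then holds either one item of group $p$, or only items of lower groups, with total weight less than $2^p$. So $\mathrm{OPT}=M$.

Two items from different groups that disagree on a variable violate a constraint of kind (ii). Hence the items of any feasible solution extend to a single assignment. If every assignment falsifies at least $\gamma\mu$ clauses, Lemma 1 gives $\mathrm{OPT}<2Q/\gamma$. We conclude:

$$
\text{an algorithm with ratio at most }\gamma R/2\text{ on this instance solves the gap problem.} \tag{2.2}
$$

There is also a version with all weights and capacities equal to 1. Keep (i), and replace (ii) as follows. For each ordered pair $p\ne p'$ and each common variable $x$, use one constraint. It contains the items of group $p$ that make $x$ true and the items of group $p'$ that make $x$ false. This version has the same feasible solutions and at most $3mM^2$ constraints.

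**Theorem 1 (Hardness of Approximation).** Let $\rho(n)=n^{o(1)}$ be a positive integer function computable in time polynomial in $n$. Under Gap-ETH, statements 1)–4) hold for both 0/1 MCKP and Integer MCKP.

1) If $\kappa(n)=\omega(\rho(n)\log n)$, no polynomial time algorithm has ratio $\rho(n)$ on all instances with $k\le\kappa(n)$.

2) No polynomial time algorithm has ratio $o(k/\log k)$.

3) If $\kappa(n)=\omega(\log n)$, no polynomial time algorithm has a constant ratio on all instances with $k\le\kappa(n)$, even when all values, weights and capacities are 1.

4) There is a $c>0$ such that, for every fixed $r\ge1$, no algorithm has ratio $r$ and time $2^{ck/r}|I|^{O(1)}$.

Under ETH alone, there is a constant $A$ such that the conclusion of 1) holds whenever $\rho(n)\le2^{\sqrt{\log n}}$ and $\kappa(n)\ge\rho(n)\log n\,(\log\log n)^A$.

*Proof.* Duplicate items within their groups until $n=16^m$. This does not change the optimum. The instance has length $2^{O(m)}$. Constructing it and running a polynomial time algorithm on it takes time

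$$
2^{O(m\log Q)}=2^{O(\mu\log Q/Q)}, \tag{2.3}
$$

where the hidden constant depends only on the algorithm.

For 1)–4), fix $Q$ so large that (2.3) is $O(2^{\delta\mu/2})$. Each choice of $R$ below satisfies (2.1) for large $\mu$, and (2.2) then contradicts Gap-ETH.

1) Take $R=\lceil2\rho(n)/\gamma\rceil=2^{o(m)}$. Then $k=O(\rho(n)\log n)$, so $k\le\kappa(n)$ for large $\mu$.

2) Take $R=2^{\lfloor\gamma^2m/(4Q^2)\rfloor}$, and repeat constraints until $k=7R\mu$. Then $\log k=\Omega(\mu)$, so a ratio $o(k/\log k)$ is $o(R)$.

3) For ratio $r$, take $R=\lceil2r/\gamma\rceil$ and use the version with unit weights. Then $k=O(m)=O(\log n)$.

4) Take $R=\lceil2r/\gamma\rceil\le3r/\gamma$ in the first version, so that $k/r\le21\mu/\gamma$. With $c=\gamma\delta/50$, the additional factor $2^{ck/r}$ in the time is at most $2^{\delta\mu/2}$.

Under ETH, take $Q=\Theta(\log^{a+1}\mu)$ and $R=\lceil2\rho(n)/\gamma\rceil$. Then $\ln M=O(\sqrt\mu)$, so (2.1) holds for large $\mu$. The time (2.3) is $2^{O(\mu/\log^a\mu)}$. Finally,

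$$
k\le7RQm=O\big(\rho(n)\log n\,(\log\log n)^{a+1}\big),
$$

so $A=a+2$ suffices. ∎

**Note.** If the hypotheses are assumed for randomized algorithms with bounded error, the same proof excludes such algorithms.

## 3 A Short List of Dominating Solutions

The algorithm of this section receives an instance, an accuracy $\varepsilon$, and positive integers $s$ and $B$. Call a pair $(O,H)$ a *target* if:

1) $O$ is a feasible set of exactly $s$ items with $\operatorname{size}(O)\le B$;

2) $H$ is a set of at most $B$ constraints that includes every $i$ with $L_i(O)>b_i/2$.

We seek one list that contains, for every target, a feasible set almost as valuable as $O$ and with no greater load on any constraint of $H$.

### 3.1 Preparations

Put

$$
\eta=\varepsilon/20,\qquad \Lambda=\log(ks/\varepsilon),\qquad t=\eta^{-3}\lceil\log(8ks^2)\rceil=O(\Lambda/\varepsilon^3).
$$

Let $d_0=t$ and $d_{h+1}=\lceil(1+\eta)d_h\rceil$. These numbers group the items of a constraint by rank, in the spirit of the grouping used for bin packing [16].

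Fix a target, and write $O=\{o_1,\dots,o_s\}$ with $w(o_1)\ge\dots\ge w(o_s)$. We call the indices $u=1,\dots,s$ *slots*. Let $N_i(u)$ be the number of slots $u'\le u$ with $o_{u'}\in S_i$.

The *outline* of the target consists of the following data.

(a) The number $\Delta=\eta\max_uv(o_u)/s$ and the integers $q_u=\lfloor v(o_u)/\Delta\rfloor$.

(b) The set $H$. For each $i\in H$, also the slots at which $N_i$ first reaches the numbers $1,2,\dots,t,d_1,d_2,\dots$, as far as it reaches them.

(c) The *marked* pairs $(i,u)$: those with $i\notin H$, $o_u\in S_i$ and $w(o_u)>b_i/(2t)$.

Part (a) has at most $n(s/\eta+1)^s$ possibilities. Part (b) names at most $B$ constraints and $O(t)$ slots for each. Every marked pair contributes more than $1/(2t)$ to $\operatorname{size}(O)$, so there are at most $2tB$ marked pairs. Hence one can enumerate

$$
n\cdot2^{O((s+Bt)\Lambda)} \tag{3.1}
$$

candidate outlines that include the outline of every target.

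An item $j$ is *admissible* for slot $u$ if $v_j\ge q_u\Delta$ and both of the following hold for every $i$ with $j\in S_i$:

1) if $i\in H$ and $N_i(u)<t$, then $o_u\in S_i$;

2) if $i\notin H$ and $(i,u)$ is not marked, then $w_j\le b_i/(2t)$.

Next we define *counters*. Placing an admissible item $j$ in slot $u$ charges $c_e(u,j)$ to counter $e$.

1) For $i\in H$ and each $h$ with $d_h\le N_i(s)$, there is a counter $(i,h)$. Its charge is $1/d_h$ if $j\in S_i$ and $N_i(u)<d_{h+1}$, and 0 otherwise.

2) For $i\notin H$, there is one counter. Its charge is $2w_j/b_i$ if $j\in S_i$ and $(i,u)$ is not marked, and 0 otherwise.

Add counters that are never charged until there are exactly $ks$ counters.

Admissibility and all charges can be computed from the outline, without knowing $O$. All charges lie in $[0,1/t]$. Each $o_u$ is admissible for $u$. Since $d_{h+1}-1\le(1+\eta)d_h$, and $L_i(O)\le b_i/2$ for $i\notin H$, we have

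$$
\sum_{u=1}^s c_e(u,o_u)\le1+\eta\qquad\text{for every counter }e. \tag{3.2}
$$

**Lemma 2.** Suppose some of the slots $u$ are filled with distinct admissible items $j_u$ satisfying $w(j_u)\le w(o_u)$, and every counter has total charge at most 1. Then the set $X$ of these items is feasible, and $L_i(X)\le L_i(O)$ for all $i\in H$.

*Proof.* Let $i\in H$. We claim that for every $u$, the slots $1,\dots,u$ contain at most $N_i(u)$ items of $X\cap S_i$. If $N_i(u)<t$, this follows from admissibility. Otherwise $d_h\le N_i(u)<d_{h+1}$ for some $h$. Each such item then charges $1/d_h$ to counter $(i,h)$, so there are at most $d_h\le N_i(u)$ of them.

By the claim, the $r$-th item of $X\cap S_i$ in slot order comes no earlier than the $r$-th item of $O\cap S_i$. It is therefore no heavier. Summing over $r$ gives $L_i(X)\le L_i(O)$.

Let $i\notin H$. The slots marked for $i$ contribute at most $L_i(O)\le b_i/2$ to $L_i(X)$. By the counter of $i$, the other slots contribute at most $b_i/2$. ∎

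### 3.2 Algorithm LIST

**Input.** An instance $I$, and $\varepsilon$, $s$, $B$.

**Step 1.** Enumerate all candidate outlines. For each, enumerate all sequences of at most $s$ integer triples $(u,g,r)$ with distinct slots $u$, $0\le g\le s/\eta$ and $1\le r\le2s$. Perform Steps 2 and 3 for each choice.

**Step 2.** Let $\lambda=\eta t$, and give every counter the price $p_e=1$. Process the triples in order. For $(u,g,r)$, define

$$
\operatorname{cost}(u,j)=\frac{\sum_ep_ec_e(u,j)}{\sum_ep_e}.
$$

Take the items admissible for $u$ with cost at most $g\eta/s$. Sort them by increasing weight, breaking ties by index. Let $j_u$ be the $r$-th of them, and abandon this choice if there is none. Multiply each $p_e$ by $1+\lambda c_e(u,j_u)$.

**Step 3.** If the set of chosen items is feasible, add it to the list.

The analysis combines multiplicative prices with a random order, an idea from online packing [17, 18]. The random order appears only in the proof.

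**Lemma 3.** Algorithm LIST is deterministic and takes time $2^{O(s\Lambda+B\Lambda^2/\varepsilon^3)}|I|^{O(1)}$. Every listed set is feasible and has at most $s$ items. For every target $(O,H)$, some listed set $X$ satisfies

$$
v(X)\ge(1-\varepsilon)v(O),\qquad L_i(X)\le L_i(O)\quad(i\in H).
$$

*Proof.* **Time complexity.** There are $2^{O(s\Lambda)}$ sequences of triples. Every price is a product of at most $s$ rational numbers of polynomial length. The bound now follows from (3.1).

**Choice of the triples.** Fix a target and use its outline. Given an order of the slots, we choose $g$ and $r$ for each slot $u$ when its turn comes.

Let $g=\lceil\operatorname{cost}(u,o_u)\,s/\eta\rceil$, so that $o_u$ occurs in the sorted list. Choose $r$ to select the first item of that list which has not been chosen before and is not in $O\setminus\{o_u\}$.

Earlier slots did not choose $o_u$, so $o_u$ itself qualifies. Fewer than $2s$ items are excluded, so $r\le2s$. The chosen items are thus distinct, and

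$$
w(j_u)\le w(o_u),\qquad v(j_u)\ge v(o_u)-\Delta,\qquad \operatorname{cost}(u,j_u)\le\operatorname{cost}(u,o_u)+\eta/s. \tag{3.3}
$$

If $s\le t$, fill all slots in any order. No counter exceeds $s/t\le1$, and the loss in value is at most $s\Delta\le\eta v(O)$. Lemma 2 finishes this case.

Now let $s>t$. Order the slots uniformly at random and fill the first $T=\lfloor(1-8\eta)s\rfloor$ of them. The state after $\tau$ rounds depends only on the first $\tau$ slots of the order.

**The counters.** Before round $\tau\le T$, the unfilled slots form a uniformly random set $Y$ of cardinality $\nu=s-\tau+1\ge8\eta s$. Let $E_\tau$ be the event that

$$
\sum_{u\in Y}c_e(u,o_u)\le(1+3\eta)\nu/s\qquad\text{for every counter }e.
$$

We use the Chernoff bound for sampling without replacement [15]. If a sample sum of numbers in $[0,1]$ has mean at most $K$, it exceeds $(1+\eta)K$ with probability at most $\exp(-\eta^2K/3)$.

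Apply this to the numbers $t\,c_e(u,o_u)$. By (3.2) we may take $K=t(1+\eta)\nu/s\ge8\eta t$. Since $(1+\eta)^2\le1+3\eta$, a union bound over counters and rounds gives

$$
\Pr[\text{some }E_\tau\text{ fails}]\le ks^2\exp(-\eta^3t)\le1/8. \tag{3.4}
$$

Let $\Phi_\tau$ be the sum of the prices after round $\tau$. Then $\Phi_0=ks$, and if round $\tau$ fills slot $u$,

$$
\Phi_\tau=\Phi_{\tau-1}\big(1+\lambda\operatorname{cost}(u,j_u)\big).
$$

The first $\tau-1$ slots determine both the current prices and the event $E_\tau$. Given these slots, $u$ is uniform in $Y$. The cost is a convex combination of the charges, so on $E_\tau$ the conditional mean of $\operatorname{cost}(u,o_u)$ is at most $(1+3\eta)/s$. By (3.3) and induction,

$$
\mathbb E\big[\Phi_T\mathbf 1_{E_1\cap\dots\cap E_T}\big]\le ks\Big(1+\frac{\lambda(1+4\eta)}{s}\Big)^T\le ks\,\exp\big((1-4\eta)\lambda\big).
$$

For $0\le x\le\eta$ we have $1+x\ge\exp((1-\eta)x)$, and $\lambda c_e(u,j)\le\eta$ always holds. So a counter with total charge above 1 has price above $\exp((1-\eta)\lambda)$. By Markov's inequality,

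$$
\Pr[\text{all }E_\tau\text{ hold and some counter exceeds }1]\le ks\exp(-3\eta^2t)\le1/8. \tag{3.5}
$$

**Error analysis.** Each slot stays unfilled with probability at most $8\eta+1/s\le9\eta$. So with probability at least $1/2$, the items $o_u$ of the unfilled slots have total value at most $18\eta\,v(O)$.

By (3.4) and (3.5), some order has this property and also keeps every counter at most 1. For that order Lemma 2 applies, and

$$
v(X)\ge(1-18\eta)v(O)-s\Delta\ge(1-\varepsilon)v(O).
$$

Step 1 enumerates the corresponding triples, so $X$ is listed. ∎

## 4 An Approximation Scheme for Nearly Logarithmic $k$

By *LP rounding* we mean computing an optimal vertex of the relaxation $0\le x_j\le1$ and keeping the items with $x_j=1$. A vertex has at most $k$ fractional coordinates. So if all values are at most $\theta$, LP rounding loses at most $k\theta$, as in [4].

**Algorithm SCHEME.**

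**Input.** An instance $I$ and $\varepsilon$.

**Step 1.** For each $V=2^hv_{\max}$, $0\le h\le\log n$, perform Steps 2 and 3. Call item $j$ *large* if $v_j>\varepsilon V/(2k)$, and *small* otherwise.

**Step 2.** Run LIST on the large items with accuracy $\varepsilon/2$ and $B=k$, for each $s\le4k/\varepsilon$. Add the empty set to the list.

**Step 3.** For each listed $X$, apply LP rounding to the small items with capacities $b_i-L_i(X)$, and add the result to $X$.

**Step 4.** Output the best set found.

**Theorem 2.** Algorithm SCHEME finds a solution of value at least $(1-\varepsilon)\mathrm{OPT}$ in time

$$
2^{O(k\varepsilon^{-3}\log^2(k/\varepsilon))}|I|^{O(1)}.
$$

In particular, 0/1 MCKP and Integer MCKP have a deterministic PTAS for $k=O(\log n/(\log\log n)^2)$.

*Proof.* The time bound follows from Lemma 3, since $\Lambda=O(\log(k/\varepsilon))$.

Consider the $V$ with $V\le\mathrm{OPT}<2V$. Let $O^*$ be an optimal solution and let $O$ be its set of large items. Then $|O|\le4k/\varepsilon$.

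If $O$ is non-empty, it forms a target with $H=\{1,\dots,k\}$. So in every case the list contains an $X$ with $v(X)\ge(1-\varepsilon/2)v(O)$ and $L_i(X)\le L_i(O)$ for all $i$.

The small items $O^*\setminus O$ therefore fit in the capacities left by $X$. LP rounding loses at most $\varepsilon V/2$, so the output has value at least

$$
(1-\varepsilon/2)v(O)+v(O^*\setminus O)-\varepsilon V/2\ge(1-\varepsilon)\mathrm{OPT}.\qquad∎
$$

## 5 An Approximation Algorithm for Arbitrary $k$

Let $z$ be an integer with $2\le z\le k$. The plan is to divide a good solution into $O(k/z)$ pieces and compete with the best piece, as in the partitioning method of [19]. To keep $k$ out of the exponent, we first reduce the number of relevant constraints to a polynomial in $z$.

### 5.1 Weight Classes

Call item $j$ *narrow* if $\operatorname{size}(\{j\})\le z$. For $c\ge0$, *class* $c$ consists of the narrow items with $z^c\le w_j<z^{c+1}$. We consider only non-empty classes.

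Constraint $i$ is *near* class $c$ if $z^c\le b_i<z^{c+2}$. Let $k_c$ be the number of such constraints. Each constraint is near at most two classes, so $\sum_ck_c\le2k$.

**Lemma 4.** Let $X$ consist of at most $z$ narrow items. If $X$ satisfies every constraint that is near the class of one of its items, then $X$ is feasible.

*Proof.* Suppose $S_i$ meets $X$, and let $c$ be the class of a heaviest item of $X\cap S_i$. Then $b_i\ge z^c$. If $i$ is not near $c$, then $b_i\ge z^{c+2}>L_i(X)$. ∎

Call class $c$ *crowded* if $k_c>z^6$. There are at most $2k/z^6$ crowded classes.

Collect the other classes into *bundles*, closing a bundle as soon as its numbers $k_c$ sum to at least $z^6$. There are at most $2k/z^6+1\le2k/z$ bundles, and each has at most $2z^6$ near constraints.

### 5.2 Algorithm SPLIT

**Input.** An instance $I$ and $z$.

**Step 1.** Record a single item of value $v_{\max}$. For each $\theta\in\{v_1,\dots,v_n\}$, apply LP rounding to the items of value at most $\theta$, and record the result.

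**Step 2.** For each bundle, form the instance consisting of its items and its near constraints. If it has no near constraint, add a vacuous one. Run LIST on this instance with $\varepsilon=1/2$ and $B=4z$, for each $s\le z$. Record all listed sets.

**Step 3.** For each crowded class, repeat the following $z$ times, or until the class is exhausted. Pick its most valuable remaining item. Delete that item and all items of the class that share with it a constraint near the class. Record the set of picked items.

**Step 4.** Output the best recorded set.

**Theorem 3.** Algorithm SPLIT has ratio $25k/z$ and takes time $2^{O(z\log^2z)}|I|^{O(1)}$. Consequently, 0/1 MCKP and Integer MCKP have a deterministic polynomial time algorithm with ratio

$$
O\Big(1+\frac{k(\log\log N)^2}{\log N}\Big),\qquad N=n+k.
$$

*Proof.* The sets of Steps 2 and 3 are feasible by Lemma 4.

**Error analysis.** Let $A$ be the value of the output. Let $O^*$ be optimal, and let $O$ consist of its $k$ most valuable items, or of all its items if there are fewer. We first show that

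$$
\mathrm{OPT}\le A+2v(O). \tag{5.1}
$$

This is clear if $O=O^*$. Otherwise let $\theta$ be the least value in $O$. Step 1 gives $A\ge v(O^*\setminus O)-k\theta\ge\mathrm{OPT}-2v(O)$.

We now bound $v(O)$ in three parts.

1) *Items that are not narrow.* Since $\operatorname{size}(O)\le k$, there are at most $k/z$ of them in $O$. Their total value is at most $Ak/z$.

2) *Items in bundles.* Within each bundle, divide the items of $O$ into pieces. Close a piece as soon as it has $z$ items or size at least $z$. Every piece then has at most $z$ items and size at most $2z$.

There are at most $|O|/z+\operatorname{size}(O)/z\le2k/z$ closed pieces, and each bundle leaves at most one other piece. So there are at most $4k/z$ pieces.

A piece fills at most $4z$ constraints more than halfway, so it gives a target in Step 2. By Lemma 3 its value is at most $2A$. The total is at most $8Ak/z$.

3) *Items in crowded classes.* Let $O_c$ be the part of $O$ in a crowded class $c$. If $j$ is in class $c$ and $i$ is near $c$, then $w_j/b_i>z^{-2}$. Hence an item of the class lies in fewer than $z^3$ near constraints, and each of these contains fewer than $z^2$ items of $O_c$. So each pick in Step 3 deletes at most $z^5$ items of $O_c$.

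For $0\le h<z$, pick number $h+1$ is therefore worth at least the $(hz^5+1)$-th most valuable item of $O_c$, whenever that item exists. It follows that any $z^6$ or fewer items of $O_c$ have total value at most $z^5A$. Thus

$$
v(O_c)\le(|O_c|/z^6+1)\,z^5A .
$$

Summing over the at most $2k/z^6$ crowded classes gives at most $3Ak/z$.

Altogether $v(O)\le12Ak/z$, and (5.1) gives $\mathrm{OPT}\le25Ak/z$.

**Time complexity.** Steps 1 and 3 take polynomial time. Every call in Step 2 has at most $2z^6$ constraints and $s\le z$, so $\Lambda=O(\log z)$. Lemma 3 gives the bound.

For the last statement, take $z=\lceil\log N/(\log\log N)^2\rceil$, truncated to the range $[2,k]$. The case $k=1$ is covered by Theorem 2. ∎

## 6 A Sharp Threshold for Unit Weights

Suppose now that all weights are 1. We may assume $b_i\le n$. Let $L(X)$ be the vector of loads of $X$, and let $b$ be the vector of capacities. For vectors, put

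$$
\langle x,y\rangle=\sum_i x_iy_i/b_i,\qquad \|x\|^2=\langle x,x\rangle .
$$

Inequalities, minima, maxima, floors and positive parts $x^+$ are taken coordinatewise.

We use a dynamic program whose states lie near a line segment, a geometric idea also used in [20]. Here a state is an upper bound on the loads, and a potential decides which solution represents it. Define

$$
\eta=\varepsilon/10,\qquad\beta=(1-\eta)b/n,\qquad\theta_\tau=\lfloor\tau\beta+\eta b/2\rfloor,\qquad\Psi_\tau(X)=\|(L(X)-\tau\beta)^+\|^2.
$$

Let $\mathcal U_\tau$ be the set of integer vectors within $\ell_1$-distance $401k/\eta$ of $\theta_\tau$. Put $\Delta=\eta v_{\max}/n$ and $q(X)=\sum_{j\in X}\lfloor v_j/\Delta\rfloor$.

**Algorithm UNIT.**

**Input.** An instance with unit weights, and $\varepsilon$.

**Step 1.** Order the items uniformly at random as $j_1,\dots,j_n$. Let $\mathcal L_0=\{\emptyset\}$.

**Step 2.** For $\tau=1,\dots,n$, form the candidates $X$ and $X\cup\{j_\tau\}$ for all $X\in\mathcal L_{\tau-1}$. For each $U\in\mathcal U_\tau$ and each integer $0\le q\le n^2/\eta$, consider the candidates with $L(X)\le U$ and $q(X)=q$. If there are any, keep one that minimizes $\Psi_\tau$, breaking ties lexicographically. The kept sets form $\mathcal L_\tau$.

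**Step 3.** Output the best feasible set in $\mathcal L_n\cup\{\emptyset\}$.

**Theorem 4.** For 0/1 MCKP with unit weights, Algorithm UNIT takes time $(1/\varepsilon)^{O(k)}|I|^{O(1)}$. With probability at least $2/3$, it finds a solution of value at least $(1-\varepsilon)\mathrm{OPT}$. In particular, it is a randomized PTAS for $k=O(\log n)$.

*Proof.* **Time complexity.** We have $|\mathcal U_\tau|\le2^k\binom{401k/\eta+k}{k}=(1/\varepsilon)^{O(k)}$, which gives the bound.

**The reference solution.** Let $O^*$ be optimal. For the analysis, form $O$ by keeping each item of $O^*$ independently with probability $1-\eta$. With $\nu=n-\tau$, put

$$
R_\tau=L(O\cap\{j_{\tau+1},\dots,j_n\}),\qquad D_\tau=(R_\tau-\nu\beta)^+.
$$

Coordinate $i$ of $R_\tau$ is a sum of at most $b_i$ indicators. Each has mean $(1-\eta)\nu/n$, and any two have non-positive covariance. So this coordinate has mean at most $\nu\beta_i$ and variance at most $b_i\nu/n$. Hence

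$$
\mathbb E\|D_\tau\|^2\le k\nu/n. \tag{6.1}
$$

By the *history* at time $\tau$ we mean $O$ together with $j_1,\dots,j_\tau$. With respect to the history, $R_\tau/\nu$ is a martingale for $\tau<n$. By convexity, $\|D_\tau\|^2/\nu^2$ is a submartingale.

Let $\nu_0\le n$ be a power of 2. By Doob's maximal inequality and (6.1), the probability that $\|D_\tau\|^2>400k$ for some $\nu\in[\nu_0,2\nu_0)$ is at most

$$
\frac{k/(n\nu_0)}{100k/\nu_0^2}=\frac{\nu_0}{100n}.
$$

Summing over $\nu_0$, and noting that $D_n=0$, we get

$$
\Pr\big[\max_\tau\|D_\tau\|^2>400k\big]\le1/50. \tag{6.2}
$$

**A path through the table.** Starting from $X_0=\emptyset$, we construct sets $X_\tau\in\mathcal L_\tau$, each determined by the history, such that

$$
L(X_\tau)+R_\tau\le b,\qquad q(X_\tau)=q(O\cap\{j_1,\dots,j_\tau\}). \tag{6.3}
$$

Given $X_{\tau-1}$, the candidate $X'=X_{\tau-1}\cup(O\cap\{j_\tau\})$ satisfies (6.3). Put $Z_\tau=\Psi_\tau(X')$, with $Z_0=0$. If $Z_\tau>400k$ or $\|D_\tau\|^2>400k$, the construction stops, and $Z$ keeps its current value from then on.

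Otherwise let

$$
U=\min\{\max\{L(X'),\theta_\tau\},\ b-R_\tau\},
$$

so that $L(X')\le U\le b-R_\tau$. We check that $U\in\mathcal U_\tau$. Write $x'=(L(X')-\tau\beta)^+$, and note that $\xi-\eta b_i/2\le \xi^2/(2\eta b_i)$ for every real $\xi$.

If $U_i>\theta_{\tau,i}$, then

$$
U_i-\theta_{\tau,i}\le x'_i-\eta b_i/2+1\le (x'_i)^2/(2\eta b_i)+1.
$$

If $U_i<\theta_{\tau,i}$, then $U_i=b_i-R_{\tau,i}$, and

$$
\theta_{\tau,i}-U_i\le D_{\tau,i}-\eta b_i/2\le D_{\tau,i}^2/(2\eta b_i).
$$

So $\|U-\theta_\tau\|_1\le k+400k/\eta$, as required. Let $X_\tau$ be the set kept for $(U,q(X'))$. It satisfies (6.3), and $\Psi_\tau(X_\tau)\le Z_\tau$.

**The probability of stopping.** Let $y=L(O\cap\{j_{\tau+1}\})-\beta$. Then $\mathbb Ey_i^2\le b_i/n+b_i^2/n^2\le2b_i/n$, so $\mathbb E\|y\|^2\le2k/n$. Given the history at time $\tau$, the mean of $y$ is $R_\tau/\nu-\beta\le D_\tau/\nu$.

Suppose the construction has not stopped by time $\tau$, and put $x=(L(X_\tau)-\tau\beta)^+$. Then $x\ge0$ and $\|x\|^2\le Z_\tau$, and

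$$
Z_{\tau+1}\le\|x+y\|^2\le Z_\tau+2\langle x,y\rangle+\|y\|^2.
$$

The conditional mean of $\langle x,y\rangle$ is at most $\sqrt{Z_\tau}\,\|D_\tau\|/\nu$. If the construction has stopped, then $Z_{\tau+1}=Z_\tau$. Taking expectations over both cases, and using the Cauchy–Schwarz inequality and (6.1), we get

$$
\mathbb EZ_{\tau+1}\le\mathbb EZ_\tau+2\sqrt{\mathbb EZ_\tau}\sqrt{k/(n\nu)}+2k/n.
$$

Let $F=\max_\tau\mathbb EZ_\tau$. Since $\sum_{\nu=1}^n(n\nu)^{-1/2}\le2$, summation gives $F\le4\sqrt{Fk}+2k$, and so $F\le20k$. Thus $\Pr[Z_n>400k]\le1/20$. Together with (6.2), the construction stops with probability at most $1/20+1/50$.

**Error analysis.** By Markov's inequality, $v(O)<(1-9\eta)\mathrm{OPT}$ with probability at most $1/9$. The three failure probabilities sum to less than $1/3$. Outside these events, (6.3) shows that $X_n$ is feasible and

$$
v(X_n)\ge v(O)-n\Delta\ge(1-10\eta)\mathrm{OPT}=(1-\varepsilon)\mathrm{OPT}.\qquad∎
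$$

**Note.** By part 3) of Theorem 1, and under randomized Gap-ETH, the range $k=O(\log n)$ in Theorem 4 cannot be enlarged to any $\omega(\log n)$, even if only a constant ratio is required.

## 7 An Open Problem

For arbitrary weights, our upper and lower bounds differ by a factor $O((\log\log n)^2)$, both in the ratio and in the number of constraints that permits a PTAS. Theorem 4 closes the second gap only for unit weights. Does MCKP have a $(1-\varepsilon)$-approximation with time $2^{O(k)}|I|^{O(1)}$ for each fixed $\varepsilon$? Our method meets an obstacle already when a constraint is filled exactly by two items of unequal weight. The outline spends $\Theta(\log k)$ bits to name their slots, and we do not know whether a constant number of bits per constraint is enough.
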